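# A Short Proof of Asymptotic Normality for Simultaneous Perturbation Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

Abstract—**Suppose that a function of many variables is to be minimized from noisy measurements of its values. Spall's simultaneous perturbation algorithm does this with two measurements per iteration. His main theorem says that, under smoothness, moment, gain, and stability conditions, the scaled error of the iterate is asymptotically normal. This paper gives a short, self-contained proof under those conditions, including the almost sure convergence on which the theorem rests. The theorems of Kushner–Clark and Fabian are not invoked, nor is a martingale central limit theorem. The normal limit follows from one contraction inequality for a distance between distributions, and this inequality supplies its own moment bound.**

## I. Introduction

Simultaneous perturbation stochastic approximation (SPSA) is a method of Kiefer–Wolfowitz type in which the number of measurements per iteration does not grow with the dimension. Its advantage over finite difference stochastic approximation (SA) was derived by Spall [17] from an asymptotic normality theorem, Proposition 2 of that paper. The proof there verifies the hypotheses of two general results, the convergence theorem of Kushner and Clark [10] and the central limit theorem of Fabian [5]. This paper replaces both results, and their verification, with a direct argument.

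The setting is as follows. A differentiable loss $L:R^p\to R$ has gradient $g$, and we seek a root $\theta^*$ of $g$ from noisy values of $L$. Near $\theta^*$, the scaled error of the algorithm obeys a linear recursion with random coefficients. One step of this recursion is close to a Gaussian step that preserves the proposed limit law and contracts distances to it. We choose a distance that also controls the first moment. The error caused by the random coefficients is then absorbed by the contraction, and one scalar inequality yields the limit.

We prove Spall's Proposition 2 for its full range of gains, with zero or nonzero asymptotic bias, and with noise that may depend on the past and on the current perturbation. His boundedness condition on the iterates and his moment conditions on $L$ are not needed.

We also prove his convergence result for general gains, Proposition 1, under a joint moment condition on the noise and the perturbation. This condition follows from the hypotheses of Proposition 2. For Proposition 1 it is an addition to the printed hypotheses, although the proof in [17] uses a bound that implies it. An example shows that Proposition 1 is false without some such addition.

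Section II describes the algorithm and related work. Section III contains the proofs, and Section IV compares them with earlier ones. Section V gives the example, and Section VI closes with some remarks.

## II. The SA Algorithm and Related Work

Let $\hat\theta_k$ be the $k$th iterate, let $\mathscr F_k$ be the $\sigma$-field generated by the iterates up to time $k$, and write $E_k=E(\cdot\mid\mathscr F_k)$. At iteration $k$ we draw a vector $\Delta_k\in R^p$ with nonzero components, independently of $\mathscr F_k$, and measure

$$y_k^{(\pm)}=L(\hat\theta_k\pm c_k\Delta_k)+\epsilon_k^{(\pm)}.$$

Put $\epsilon_k=\epsilon_k^{(+)}-\epsilon_k^{(-)}$. As in [17], we assume throughout that

$$E(\epsilon_k\mid\mathscr F_k,\Delta_k)=0\quad\text{a.s.}\tag{2.1}$$

With $\Delta_k^{-1}=(\Delta_{k1}^{-1},\ldots,\Delta_{kp}^{-1})^T$, the algorithm is

$$\hat\theta_{k+1}=\hat\theta_k-a_k\hat g_k,\qquad \hat g_k=\frac{y_k^{(+)}-y_k^{(-)}}{2c_k}\,\Delta_k^{-1}.\tag{2.2}$$

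The measurement noise enters only through the vector $\zeta_k=\epsilon_k\Delta_k^{-1}$.

Several ideas used below are established ones. The convergence proof is the differential equation method of [10], specialized to a gradient field. Removing the tail of the noise series is a standard device (see, e.g., [4]), and it is known that recurrence conditions can replace boundedness of the iterates (see [1], [13]). Chen, Duncan, and Pasik-Duncan [2] obtain convergence and normality for a variant of (2.2) with truncations.

The closest predecessor of our normality argument is that of Fabian [5], of which Renlund [15] gives a detailed one-dimensional adaptation. It already contains a one-step contraction estimate, for characteristic functions and constant coefficients. Our Lemma 2 is a variant of Fabian's theorem, and the contribution lies in its proof. The replacement of one increment by a Gaussian is due to Lindeberg [12] and Trotter [19]. Distances defined by smooth test functions were developed by Zolotarev [20], and their use for recursions is known as the contraction method (see [14]). Comparison of SA with a discrete Ornstein–Uhlenbeck process also underlies the recent finite-time bounds in [8] and [9].

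## III. Strong Convergence and Asymptotic Normality

We first expand the gradient estimate, then prove convergence, and finally identify the limit law. Vector norms are Euclidean, and matrices and higher derivatives carry the induced norms. The Hessian of $L$ is $H$. Conditional second and higher moments may be infinite for finitely many $k$ on each sample path, and statements about their limits or sums disregard those $k$.

Beyond elementary analysis and probability, we use two textbook results. One is Lévy's continuity theorem. The other is that a series $\sum X_k$ of martingale differences, with $E_kX_k=0$, converges a.s. on the event $\sum E_k\|X_k\|^2<\infty$ [7, Theorem 2.17].

### A. The Bias and Noise in $\hat g_k$

The following conditions need hold only from some fixed index onward. Condition A0 comes from Lemma 1 of [17], and the other labels match those of [17].

*A0:* For each $k$, the $\Delta_{ki}$ are i.i.d. and symmetric about $0$. They are bounded by a constant independent of $k$. There is a constant $r\in(0,1]$ such that, a.s., $L$ is $C^3$ on the open ball of radius $r$ about $\hat\theta_k$.

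*A1:* The gains $a_k,c_k$ are positive and tend to $0$, with $\sum a_k=\infty$ and $\sum(a_k/c_k)^2<\infty$.

*A2:* The sequences $E\epsilon_k^2$ and $E\Delta_{k1}^{-2}$ are bounded.

The radius $r$ expresses the requirement in [17] that the neighborhood of $\hat\theta_k$ depend on neither $k$ nor the sample point. The same formulation appears in [11].

Let $\mathscr X$ be the set of $x$ such that $L$ is $C^3$ on the open ball of radius $r$ about $x$. This set is closed. For each $R$, the points within distance $r/2$ of $\mathscr X\cap\{\|x\|\le R\}$ form a compact set $\mathscr X_R$, on which the first three derivatives of $L$ are bounded and uniformly continuous. Define $B(\theta)\in R^p$ by

$$B_l(\theta)=\frac16\Big[L^{(3)}_{lll}(\theta)+3\sum_{i\ne l}L^{(3)}_{iil}(\theta)\Big].$$

*Lemma 1:* Let A0–A2 hold. For large $k$, write

$$\hat g_k=g(\hat\theta_k)+b_k+e_k,\qquad e_k=\hat g_k-E_k\hat g_k.$$

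Then for each $R$, uniformly on the event $\|\hat\theta_k\|\le R$,

$$b_k=c_k^2\big[(E\Delta_{k1}^2)B(\hat\theta_k)+o(1)\big],\qquad e_k=\frac{\zeta_k}{2c_k}+O(\|\Delta_k^{-1}\|).\tag{3.1}$$

*Proof:* For large $k$ we have $c_k\|\Delta_k\|\le r/2$. Taylor's theorem on $\mathscr X_R$ then gives $\hat g_k=\phi_k\Delta_k^{-1}+\zeta_k/(2c_k)$, where $\phi_k$ is a function of $(\hat\theta_k,\Delta_k)$ and

$$\phi_k=g(\hat\theta_k)^T\Delta_k+\frac{c_k^2}{6}\sum_{i,j,m}L^{(3)}_{ijm}(\hat\theta_k)\Delta_{ki}\Delta_{kj}\Delta_{km}+o(c_k^2)=O(1).$$

By A2, $\hat g_k$ is integrable on each event $\|\hat\theta_k\|\le R$, so $E_k\hat g_k$ is well defined. By (2.1), $E_k\zeta_k=0$.

A monomial in the $\Delta_{ki}^{\pm1}$ has mean zero if reversing the sign of one coordinate reverses its sign. Hence $E(\Delta_{ki}/\Delta_{kl})=0$ for $i\ne l$. Likewise, $E(\Delta_{ki}\Delta_{kj}\Delta_{km}/\Delta_{kl})$ vanishes unless one of $i,j,m$ is $l$ and the other two are equal, in which case it is $E\Delta_{k1}^2$. This gives the formula for $b_k$. The formula for $e_k$ follows because $\phi_k$ and $E\|\Delta_k^{-1}\|$ are bounded, while $\|\Delta_k^{-1}\|$ is bounded away from $0$. Q.E.D.

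### B. Strong Convergence of $\hat\theta_k$

We need two stability conditions. Condition A3 of [17], on boundedness of the iterates, is omitted.

*A4:* The point $\theta^*$ is an asymptotically stable equilibrium of $\dot x=-g(x)$.

*A5:* Some compact subset $S$ of its domain of attraction $D(\theta^*)$ is visited by $\hat\theta_k$ infinitely often a.s.

The joint moment condition mentioned in Section I is

$$\sum_k(a_k/c_k)^2E_k\|\zeta_k\|^2<\infty\quad\text{a.s.}\tag{3.2}$$

*Remarks on condition (3.2):* By A1, this condition holds if $E\|\zeta_k\|^2$ is bounded. Such a bound follows from A2 if $\epsilon_k$ is independent of $\Delta_k$, or if the $|\Delta_{ki}|$ are bounded away from $0$, as for Bernoulli perturbations. The proof in [17] obtains the bound by factoring an expectation. Spall's later account [18, ch. 7] instead assumes a moment bound on the ratio of measurement to perturbation.

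*Proposition 1:* Let A0–A2, A4, A5, and (3.2) hold. Then $\hat\theta_k\to\theta^*$ a.s.

*Proof:* Let $e_k^R=e_k$ if $\|\hat\theta_k\|\le R$ and $E_k\|\zeta_k\|^2<\infty$, and let $e_k^R=0$ otherwise. These are martingale differences, since $\hat g_k$ is $\mathscr F_{k+1}$-measurable by (2.2). By (3.1), (3.2), and A1, we have $\sum a_k^2E_k\|e_k^R\|^2<\infty$. Thus, a.s., $\sum a_ke_k^R$ converges for every integer $R$.

Fix such a sample path on which the hypotheses hold. Let $z\in S$ be a cluster point of $\hat\theta_k$, and let $x(t)$ be the trajectory from $z$. Since $x(t)\to\theta^*$, we can choose $R$ with $\|x(t)\|\le R-2$ for all $t\ge0$. Put

$$x_k=\hat\theta_k-\sum_{j\ge k}a_je_j^R,$$

so that $x_k-\hat\theta_k\to0$. For large $k$ with $\|x_k\|\le R-1$, the ball of radius $r/4$ about $x_k$ lies in $\mathscr X_R$, where $\|g\|$ and $\|H\|$ are at most some constant $C$. For these $k$, Lemma 1 gives

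$$x_{k+1}=x_k-a_k[g(x_k)+o(1)].\tag{3.3}$$

We first show that $\theta^*$ is a cluster point. Fix $t>0$, and let $n\to\infty$ along a subsequence with $x_n\to z$. For $k\ge n$, set

$$t_k=\sum_{j=n}^{k-1}a_j,\qquad w_k=\|x_k-x(t_k)\|.$$

If $n$ is large and $w_k\le r/8$, then (3.3) applies. Also, since $Ca_k<r/8$, the trajectory stays in the above ball during $[t_k,t_{k+1}]$. Hence $x(t_{k+1})=x(t_k)-a_kg(x(t_k))+O(a_k^2)$, and

$$w_{k+1}\le(1+Ca_k)w_k+\eta_na_k,$$

where $\eta_n\to0$ does not depend on $k$. Once $e^{Ct}(w_n+\eta_nt)\le r/8$, induction gives $w_k\le e^{Ct_k}(w_n+\eta_nt_k)$ whenever $t_k\le t$. Taking the last such $k$ shows that $x(t)$ is a cluster point. The set of cluster points is closed, so it contains $\theta^*$. In particular, $\theta^*\in\mathscr X$.

We now show that the sequence stays near $\theta^*$. Normalize $L(\theta^*)=0$, and let $U\subset D(\theta^*)$ be any closed ball about $\theta^*$ of positive radius less than $r$. On $U\setminus\{\theta^*\}$ we have $g\ne0$ and $L>0$, because trajectories from there tend to $\theta^*$ and satisfy $dL/dt=-\|g\|^2$. Choose $0<\ell<\min_{\partial U}L$. Then

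$$U_\ell=\{x\in U:L(x)\le\ell\}$$

is a compact neighborhood of $\theta^*$ disjoint from $\partial U$. If $k$ is large and $x_k\in U_\ell$, then (3.3) gives $x_{k+1}\in U$ and

$$L(x_{k+1})=L(x_k)-a_k[\|g(x_k)\|^2+o(1)].$$

If $L(x_k)\le\ell/2$, the right side is at most $\ell$ because $a_k\to0$. Otherwise $\|g(x_k)\|$ is bounded away from $0$ by compactness, and the right side is at most $L(x_k)$. In both cases $x_{k+1}\in U_\ell$. The sequence enters $U_\ell$ infinitely often, so it eventually remains there. Since $U$ can be arbitrarily small, $\hat\theta_k\to\theta^*$. Q.E.D.

### C. Asymptotic Normality of $\hat\theta_k$

Lemma 2 below contains the main idea. Let $h_k>0$ be constants with $h_k\to0$ and $\sum h_k=\infty$. We use the simplest form of Chung's lemma [3]: for $w_k\ge0$, $u>0$, and $v\ge0$,

$$w_{k+1}\le(1-uh_k)w_k+(v+o(1))h_k\quad\Longrightarrow\quad\limsup w_k\le v/u.\tag{3.4}$$

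Indeed, for any $v'>v$, the positive part of $w_k-v'/u$ is eventually multiplied by at most $1-uh_k$ at each step, and so tends to $0$.

*Lemma 2:* Suppose that, a.s., the random vectors $Z_k$ satisfy

$$Z_{k+1}=(I-h_k\Gamma_k)Z_k+h_kT_k+\sqrt{h_k}\,V_k\tag{3.5}$$

for all large $k$. Here $\Gamma_k,T_k$ are $\mathscr F_k$-measurable, $V_k$ is $\mathscr F_{k+1}$-measurable, and $E_kV_k=0$. Assume that

$$\Gamma_k\to\Gamma,\qquad T_k\to T,\qquad E_k(V_kV_k^T)\to\tau^2I\quad\text{a.s.},$$

where the limits are nonrandom and $\Gamma$ is symmetric positive definite. Assume also that, for some $s\in(2,3]$,

$$h_k^{s/2-1}E_k\|V_k\|^s\to0\quad\text{in probability.}\tag{3.6}$$

Then $Z_k\overset{\text{dist}}{\to}N(\Gamma^{-1}T,\tfrac12\tau^2\Gamma^{-1})$.

*Proof:* Subtracting $\Gamma^{-1}T$ from $Z_k$ changes $T_k$ to $T_k-\Gamma_k\Gamma^{-1}T$, so we may assume $T=0$. Let $\lambda$ be the least eigenvalue of $\Gamma$, and let $W\sim N(0,\tfrac12\tau^2\Gamma^{-1})$. Discard finitely many indices so that $h_k\|\Gamma\|<1$.

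Let $\mathscr C$ consist of the $C^3$ functions $f:R^p\to R$ whose derivatives of orders one, two, and three have norm at most $1$ everywhere. For an integrable random vector $X$, put

$$d(X)=\sup_{f\in\mathscr C}|Ef(X)-Ef(W)|\le E\|X\|+E\|W\|.$$

A positive multiple of $(1+\|x\|^2)^{1/2}$ belongs to $\mathscr C$. Hence there is a constant $\kappa\ge1$, independent of $X$, such that

$$E\|X\|\le\kappa[1+d(X)].\tag{3.7}$$

*i) Removing exceptional steps.* Fix $0<\eta\le\lambda/(2\kappa)$. Let $(\Gamma_k',V_k')$ equal $(\Gamma_k,V_k)$ on the $\mathscr F_k$-event

$$\{\|\Gamma_k-\Gamma\|\le\eta,\ \ E_k\|V_k\|^2\le p\tau^2+1\},$$

and let it equal $(\Gamma,0)$ elsewhere. Starting from $0$, define the adapted, square integrable sequence

$$Y_{k+1}=(I-h_k\Gamma_k')Y_k+\sqrt{h_k}\,V_k'.$$

Almost surely only finitely many steps are altered. Thus, for large $k$,

$$\|Z_{k+1}-Y_{k+1}\|\le(1-\lambda h_k/2)\|Z_k-Y_k\|+h_k\|T_k\|,$$

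and (3.4) gives $Z_k-Y_k\to0$ a.s.

*ii) A Gaussian step contracts $d$.* Put $Q_k=I-h_k\Gamma$, and let $G_k\sim N(0,\tau^2(I-h_k\Gamma/2))$ be independent of all the other variables. Then $Q_kW+\sqrt{h_k}\,G_k$ has the law of $W$, since

$$\tfrac12\tau^2\Gamma^{-1}(I-h_k\Gamma)^2+h_k\tau^2(I-h_k\Gamma/2)=\tfrac12\tau^2\Gamma^{-1}.$$

Also $\|Q_k\|=1-\lambda h_k$. For $f\in\mathscr C$, the chain rule shows that $x\mapsto Ef(Q_kx+\sqrt{h_k}\,G_k)$ belongs to $(1-\lambda h_k)\mathscr C$. Therefore

$$d(Q_kY_k+\sqrt{h_k}\,G_k)\le(1-\lambda h_k)\,d(Y_k).\tag{3.8}$$

*iii) The actual step is close to the Gaussian step.* For $f\in\mathscr C$, the Lipschitz bound and (3.7) give

$$|Ef(Y_{k+1})-Ef(Q_kY_k+\sqrt{h_k}\,V_k')|\le\eta h_kE\|Y_k\|\le\eta\kappa h_k[1+d(Y_k)].\tag{3.9}$$

Let $X_k$ stand for either $V_k'$ or $G_k$. In both cases $E_kX_k=0$, and

$$E\|E_k(X_kX_k^T)-\tau^2I\|\to0,\qquad E\min(\|X_k\|^2,\sqrt{h_k}\,\|X_k\|^3)\to0.$$

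For $G_k$ these limits are immediate. For $V_k'$ they follow by bounded convergence. In particular, the conditional mean of the minimum is at most $p\tau^2+1$, and it is also at most the quantity in (3.6).

The remainder in the second-order Taylor expansion of $f$ with increment $v$ is at most $\min(\|v\|^2,\|v\|^3)$ in magnitude. Expanding about $Q_kY_k$ and conditioning on $\mathscr F_k$, we obtain

$$Ef(Q_kY_k+\sqrt{h_k}\,X_k)=Ef(Q_kY_k)+\tfrac12h_k\tau^2E\operatorname{tr}f''(Q_kY_k)+o(h_k),$$

uniformly in $f\in\mathscr C$. Thus replacing $V_k'$ by $G_k$ costs $o(h_k)$. Together with (3.8), (3.9), and $\eta\kappa\le\lambda/2$, this yields

$$d(Y_{k+1})\le(1-\lambda h_k/2)\,d(Y_k)+(\eta\kappa+o(1))h_k.\tag{3.10}$$

By (3.4), $\limsup d(Y_k)\le2\eta\kappa/\lambda$. Since $Z_k-Y_k\to0$ a.s., every bounded $f\in\mathscr C$ satisfies

$$\limsup|Ef(Z_k)-Ef(W)|\le2\eta\kappa/\lambda.$$

Let $\eta\to0$. Taking for $f$ small multiples of $\cos(t^Tx)$ and $\sin(t^Tx)$ shows that the characteristic function of $Z_k$ converges to that of $W$. Q.E.D.

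We turn to the main theorem. As in [17], A2 is strengthened to the following.

*A2′:* For some $\delta>0$, the sequences $E|\epsilon_k|^{2+\delta}$ and $E|\Delta_{k1}|^{-2-\delta}$ are bounded.

*Proposition 2:* Let A0, A1, A2′, A4, and A5 hold with $a_k=a/k^\alpha$ and $c_k=c/k^\gamma$, where $a,c,\alpha,\gamma>0$. Suppose that, for constants $\sigma^2,\rho^2,\xi^2$,

$$E_k\epsilon_k^2\to\sigma^2\ \text{a.s.},\qquad E\Delta_{k1}^{-2}\to\rho^2,\qquad E\Delta_{k1}^2\to\xi^2.$$

Suppose that, a.s., the functions $v_k(u)=E(\epsilon_k^2\mid\mathscr F_k,\ c_k\Delta_k=u)$, for large $k$, are equicontinuous at $u=0$. Let $\beta=\alpha-2\gamma>0$ and $3\gamma-\alpha/2\ge0$. Put $\beta_+=\beta$ if $\alpha=1$ and $\beta_+=0$ if $\alpha<1$, and suppose that

$$\Gamma=aH(\theta^*)-\tfrac12\beta_+I$$

is positive definite. Then $\hat\theta_k\to\theta^*$ a.s., and

$$k^{\beta/2}(\hat\theta_k-\theta^*)\overset{\text{dist}}{\to}N\Big(\Gamma^{-1}T,\ \frac{a^2\sigma^2\rho^2}{4c^2}\big(2aH(\theta^*)-\beta_+I\big)^{-1}\Big),\tag{3.11}$$

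where

$$T=\begin{cases}0&\text{if }3\gamma-\alpha/2>0,\\-ac^2\xi^2B(\theta^*)&\text{if }3\gamma-\alpha/2=0.\end{cases}$$

*Proof:* We begin with the moments of $\zeta_k$. Since $c_k\Delta_k\to0$ uniformly, equicontinuity gives $v_k(c_ku)=v_k(0)+o(1)$ a.s., uniformly over the possible values $u$ of $\Delta_k$. As $\Delta_k$ is independent of $\mathscr F_k$, averaging over $u$ shows that $v_k(0)\to\sigma^2$. It follows that, for any measurable $F$ with $E|F(\Delta_k)|$ bounded,

$$E_k[\epsilon_k^2F(\Delta_k)]=\sigma^2EF(\Delta_k)+o(1)\quad\text{a.s.}\tag{3.12}$$

Applying this to the entries of $\Delta_k^{-1}(\Delta_k^{-1})^T$ gives

$$E_k(\zeta_k\zeta_k^T)\to\sigma^2\rho^2I\quad\text{a.s.}\tag{3.13}$$

Hence (3.2) holds by A1, and Proposition 1 gives $\hat\theta_k\to\theta^*$ a.s.

We may take $\delta\le1$. Set $s=(2+\delta)^2/(2+2\delta)$, so that $2<s\le2+\delta$. For $x,y\ge0$, the number $(xy)^s$ is the geometric mean of $x^{2+\delta}$ and $x^2y^{2+\delta}$ with weights $\delta/(2+2\delta)$ and $(2+\delta)/(2+2\delta)$. Therefore

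$$E_k\|\zeta_k\|^s\le E_k|\epsilon_k|^{2+\delta}+E_k[\epsilon_k^2\|\Delta_k^{-1}\|^{2+\delta}].\tag{3.14}$$

The first term on the right has bounded mean by A2′. The second is a.s. eventually bounded by (3.12) and A2′.

Now put $Z_k=k^{\beta/2}(\hat\theta_k-\theta^*)$, $h_k=k^{-\alpha}$, and $\nu_k=(1+1/k)^{\beta/2}$. When $\|\hat\theta_k-\theta^*\|<r$, we have

$$g(\hat\theta_k)=H_k(\hat\theta_k-\theta^*),\qquad H_k=\int_0^1H(\theta^*+t(\hat\theta_k-\theta^*))\,dt.$$

Then (2.2) takes the form (3.5), with

$$\Gamma_k=a\nu_kH_k-\frac{\nu_k-1}{h_k}I,\qquad T_k=-a\nu_kk^{\beta/2}b_k,\qquad V_k=-a\nu_kk^{-\gamma}e_k.$$

At the remaining indices, which are a.s. finite in number, set $(\Gamma_k,T_k,V_k)=(\Gamma,T,0)$.

Since $H_k\to H(\theta^*)$ and $(\nu_k-1)/h_k\to\beta_+/2$, we have $\Gamma_k\to\Gamma$ a.s. By Lemma 1, a.s. for large $k$,

$$T_k=-ac^2k^{\alpha/2-3\gamma}[\xi^2B(\theta^*)+o(1)],\qquad V_k=-\frac{a\nu_k}{2c}\zeta_k+O(c_k\|\Delta_k^{-1}\|).$$

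Thus $T_k\to T$. The remainder in $V_k$ has conditional $s$th moment $O(c_k^s)$ by A2′. So (3.13) and the Cauchy–Schwarz inequality give $E_k(V_kV_k^T)\to\tau^2I$ a.s., where $\tau^2=a^2\sigma^2\rho^2/(4c^2)$, and (3.14) gives (3.6). Lemma 2 now yields (3.11). Q.E.D.

*Note:* In [17] the covariance is written in terms of the eigenvalues $\lambda_i$ of $aH(\theta^*)$ and the matrix

$$M=\tfrac14a^2c^{-2}\sigma^2\rho^2\operatorname{diag}[(2\lambda_i-\beta_+)^{-1}].$$

Positive definiteness of $\Gamma$ is the condition $\beta_+<2\min_i\lambda_i$. It is stated there for $\alpha=1$ and is implicit in the definition of $M$ for $\alpha<1$. The covariance in (3.11) is $PMP^T$ when the columns of $P$ are corresponding orthonormal eigenvectors. (The definition of $P$ printed in [17] needs to be transposed.)

## IV. Comparison with Earlier Proofs

A complete proof along the lines of [17] includes the proof of Fabian's theorem. That method, as set out in [15], has five stages:

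1. A variance recursion identifies the limit for Gaussian noise.
2. A characteristic function recursion treats general noise with constant coefficients.
3. Egorov's theorem makes the convergence of the random coefficients uniform.
4. A further recursion bounds the second moment.
5. A last recursion compares the processes with random and constant coefficients in mean.

In Lemma 2, after a pathwise removal of exceptional steps, inequality (3.10) does all of this. The limit law is an exact fixed point of the Gaussian step, so there is no sequence of covariances to follow. By (3.7), the moment needed to handle the random coefficients is bounded in terms of the distance being estimated, so there is no separate moment recursion.

A second standard method, used for example in [16] and [6], solves the linearized recursion and applies a central limit theorem for martingale arrays. It requires estimates for products of the coefficients, the limit of a weighted sum of covariances, and control of the accumulated nonlinear remainder. None of these is needed here. The results in [8] and [9] give rates of convergence, which ours do not. They assume a globally Lipschitz mean field, however, and they use separate moment bounds for the scaled iterates.

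For convergence, [17] relies on the compactness argument of [10] for interpolated sample paths. In the gradient setting it is enough to follow one trajectory to $\theta^*$ and then use the sublevel sets of $L$. Both steps take place in a bounded region, which is why boundedness of the iterates need not be assumed.

## V. An Example Concerning the Noise Condition

This section shows that (3.2) cannot be deleted from Proposition 1, even if all the conditions printed in [17] for that proposition are imposed. The example is not used in the proofs above.

Take $p=1$, $L(\theta)=\theta^2/2$, $a_k=1/k$, and $c_k=k^{-1/4}$, and start from $\hat\theta_2=0$. Put $\pi_k=a_k/c_k=k^{-3/4}$. Let the $\Delta_k$ be independent and symmetric, with $|\Delta_k|=\sqrt{\pi_k}$ on an event $J_k$ of probability $\pi_k$ and $|\Delta_k|=1$ otherwise. With independent fair signs $s_k$, also independent of the perturbations, set

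$$\epsilon_k^{(-)}=0,\qquad\epsilon_k^{(+)}=2s_k\pi_k^{-1/2}\,1_{J_k}1_{\{|\hat\theta_k|\le1\}}.$$

Then (2.1) and A1 hold, $E\Delta_k^{-2}\le2$, and $E\epsilon_k^2\le4$. The algorithm becomes

$$\hat\theta_{k+1}=(1-1/k)\hat\theta_k-s_k\operatorname{sign}(\Delta_k)\,1_{J_k}1_{\{|\hat\theta_k|\le1\}}.$$

Hence $|\hat\theta_k|\le2$ for all $k$, and the values $L(\hat\theta_k\pm c_k\Delta_k)$ are bounded. All hypotheses of Proposition 1 of [17] are therefore satisfied, with $\theta^*=0$ and $S=[-2,2]$.

Since $\sum\pi_k=\infty$, infinitely many $J_k$ occur a.s. On a path converging to $0$, the last term of the recursion would then have magnitude $1$ infinitely often, which is impossible. So convergence to $\theta^*$ fails a.s. In Proposition 2, the conditions on the conditional noise variance exclude this behavior through (3.13).

## VI. Concluding Remarks

This paper has derived Spall's asymptotic normality theorem from a Taylor expansion of the gradient estimate, a pathwise convergence argument, and the contraction inequality (3.10). The cases $\alpha=1$ and $\alpha<1$, and those of zero and nonzero bias, differ only in the values of $\Gamma$ and $T$.

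The argument also covers the averaged form of the algorithm in [17]. If $\hat g_k$ is the mean of $q$ conditionally independent copies of the estimate in Proposition 2, the bias is unchanged and the conditional covariance is divided by $q$. The moment bounds persist by convexity, so (3.11) holds with $\sigma^2/q$ in place of $\sigma^2$. Obtaining a rate in (3.11) would require quantitative versions of the limits assumed in Proposition 2, and we have not pursued this.

## References

[1] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Math., vol. 1709. Berlin: Springer, 1999, pp. 1–68.

[2] H. F. Chen, T. E. Duncan, and B. Pasik-Duncan, "A Kiefer–Wolfowitz algorithm with randomized differences," *IEEE Trans. Automat. Contr.*, vol. 44, pp. 442–453, 1999.

[3] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Stat.*, vol. 25, pp. 463–483, 1954.

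[4] B. Delyon, M. Lavielle, and E. Moulines, "Convergence of a stochastic approximation version of the EM algorithm," *Ann. Stat.*, vol. 27, pp. 94–128, 1999.

[5] V. Fabian, "On asymptotic normality in stochastic approximation," *Ann. Math. Stat.*, vol. 39, pp. 1327–1332, 1968.

[6] G. Fort, "Central limit theorems for stochastic approximation with controlled Markov chain dynamics," arXiv:1309.3116, 2013.

[7] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. New York: Academic, 1980.

[8] S. U. Haque, Z. Wang, Z. Zhang, and S. T. Maguluri, "How accurately can a Gaussian approximate stochastic approximation iterates?" arXiv:2602.13906, 2026.

[9] S. T. Kong and R. Srikant, "Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation," arXiv:2602.02445, 2026.

[10] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. New York: Springer-Verlag, 1978.

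[11] S. Li, Y. Xia, and Z. Xu, "Simultaneous perturbation stochastic approximation: Towards one-measurement per iteration," arXiv:2203.03075, 2022.

[12] J. W. Lindeberg, "Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung," *Math. Z.*, vol. 15, pp. 211–225, 1922.

[13] L. Ljung, "Strong convergence of a stochastic approximation algorithm," *Ann. Stat.*, vol. 6, pp. 680–696, 1978.

[14] R. Neininger and L. Rüschendorf, "A general limit theorem for recursive algorithms and combinatorial structures," *Ann. Appl. Prob.*, vol. 14, pp. 378–418, 2004.

[15] H. Renlund, "Limit theorems for stochastic approximation algorithms," arXiv:1102.4741, 2011.

[16] J. Sacks, "Asymptotic distribution of stochastic approximation procedures," *Ann. Math. Stat.*, vol. 29, pp. 373–405, 1958.

[17] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Automat. Contr.*, vol. 37, pp. 332–341, 1992.

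[18] J. C. Spall, *Introduction to Stochastic Search and Optimization*. Hoboken, NJ: Wiley, 2003.

[19] H. F. Trotter, "An elementary proof of the central limit theorem," *Arch. Math.*, vol. 10, pp. 226–234, 1959.

[20] V. M. Zolotarev, "Approximation of distributions of sums of independent random variables with values in infinite-dimensional spaces," *Theory Prob. Appl.*, vol. 21, pp. 721–737, 1976.
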